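\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\expit}{expit}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\Op}{O_{\mathrm p}}
\newcommand{\Qb}{\bar Q}
\newcommand{\Gb}{\bar G}

\begin{document}

\title{Robust inference with the outcome highly adaptive lasso:\\ a short proof using a balancing weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimator of the average treatment effect may be built on a propensity score fit that is inconsistent by design, as happens when instruments are screened out. Ju, Benkeser and van der Laan showed that one such estimator, based on the outcome highly adaptive lasso, is nonetheless asymptotically linear. Their proof, like related proofs, expands the estimator, meets a remainder that is not negligible, and expands that remainder in turn. We show that the second expansion can be removed. The difference of the two covariates used in targeting estimates a weight that exactly balances the error of the outcome regression, whatever the limit of the propensity fit. The theorem then follows from one exact identity with one bias term. We also show by example that three conventions left implicit in the original proof cannot be dropped.
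\end{abstract}

\section{Introduction}

Observational studies usually estimate an average treatment effect by combining two regressions, the \emph{outcome regression} and the \emph{propensity score}. The augmented weighting estimator \citep{rrz} and the targeted minimum loss-based estimator (TMLE) have a bias that is a product of the two regression errors. When both errors vanish quickly, the Cauchy--Schwarz inequality disposes of the bias and asymptotic normality is easy to prove.

There can be good reason to estimate the propensity score inconsistently. Covariates that predict only the treatment produce extreme weights without removing confounding, so \citet{se} penalized them out of the propensity model. \citet{jbv} carried this idea over to the highly adaptive lasso (HAL; \citealp{hal}), and called the result the outcome highly adaptive lasso (OHAL). Their main theorem says that a TMLE based on OHAL, if made to solve one extra score equation, is asymptotically linear with an explicit influence function.

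Their proof follows \citet{vdl14} and \citet{bcvg} and has two stages. The estimator is first expanded in the efficient influence function at the wrong propensity limit, which leaves a first-order remainder. That remainder is then converted into the mean of a second score, at the price of four further remainders, and a second expansion is carried out. The later treatments of doubly robust inference known to us also isolate the first-order remainder and then approximate, estimate or linearize it \citep{dv,dvw,bkdb,vlc}.

In this work we prove the theorem without ever forming that remainder. We subtract the two score equations before expanding anything. The estimator is then an ordinary augmented weighting estimator with a single weight, and the population version of this weight is as good as the true inverse propensity score for the one function that has to be balanced. The easy argument of our first paragraph therefore applies directly. The second expansion and its four remainders disappear, and the proof needs only the central limit theorem and the standard equicontinuity lemma for Donsker classes.

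The ingredients have precedents. That the bias of an augmented estimator is the imbalance of the regression error is central to work on balancing weights \citep{hw,bfhz}. That a propensity score need only adjust for this error is the collaborative double robustness of \citet{vg}. Conditioning on the true and fitted outcome regressions together comes from \citet{vdl14} and \citet{bcvg}. It is used by \citet{jbv}, and \citet[Section 3.1]{bkdb} give a compact form of it for the first-order remainder. Closest in spirit are \citet{bcv}, who avoid an extra score by changing the estimator, using the probability of treatment given the outcome regression as the propensity score; see also \citet{wrhl}. Our contribution is the observation that no change is needed. The estimator of \citet{jbv} already contains a balancing weight, for an arbitrary propensity limit.

Section~\ref{sec:back} fixes notation. Section~\ref{sec:meth} recalls the estimator, identifies the weight and states the theorem. Section~\ref{sec:ex} gives examples concerning the regularity conditions, and Section~\ref{sec:disc} is a brief discussion. The proof is in the appendix and does not depend on the examples.

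\section{Background}\label{sec:back}

\subsection{The treatment-specific mean}

The data are $n$ independent draws of $O=(W,A,Y)\sim P_0$, with covariates $W$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. Write $P_0f=\int f\,dP_0$, $P_nf=n^{-1}\sum_i f(O_i)$ and $\|f\|=(P_0f^2)^{1/2}$. Expectations, conditional or not, refer to a new draw from $P_0$, with all fitted functions held fixed. We often suppress the argument $W$.

Let $\Qb_0=\E(Y\mid A=1,W)$ and $\Gb_0=\E(A\mid W)$, and assume positivity, so that $\Gb_0>0$ almost surely. The target is $\psi_0=P_0\Qb_0$. Under the usual causal assumptions, the average treatment effect is the difference between $\psi_0$ and its analogue for $A=0$. With $Q_0$ and $Q_n$ the true and empirical laws of $W$, the efficient influence function is $D(\cdot\mid\Qb_0,\Gb_0,Q_0)$, where
\[
D(O\mid\Qb,\Gb,Q)=\frac{A}{\Gb}\,(Y-\Qb)+\Qb-\int\Qb\,dQ .
\]

\subsection{Outcome highly adaptive lasso}

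HAL is a lasso regression on indicator basis functions, and it supplies an initial estimate $\Qb_n$ of $\Qb_0$. OHAL regresses $A$ on the same basis, penalizing most heavily the functions with small coefficients in $\Qb_n$. The resulting fit $\Gb_n$ has a limit that may differ from $\Gb_0$. \citet{jbv} denote this limit by $\Gb(\Qb_0)$; we write $\Gb_\infty$. In their proof and in ours, the fitting methods matter only through the regularity conditions.

\section{Methodology}\label{sec:meth}

\subsection{The estimator}

The estimator uses two univariate regressions,
\[
\Gb_{r,1,0}=\E(A\mid\Qb_0),\qquad \Gb_{r,2,0}=\E(A/\Gb_\infty-1\mid\Qb_0).
\]
The pair $\Gb_{r,0}$ is estimated by $\Gb_{r,n}=(\Gb_{r,1,n},\Gb_{r,2,n})$, obtained by regressing $A$ and $A/\Gb_n-1$ on $\Qb_n$. Put
\[
H_{r,n}=\frac{\Gb_{r,2,n}}{\Gb_{r,1,n}},\qquad
H_{r,0}=\frac{\Gb_{r,2,0}}{\Gb_{r,1,0}},\qquad
D_r(O\mid\Qb,\Gb_r)=A\,\frac{\Gb_{r,2}}{\Gb_{r,1}}\,(Y-\Qb).
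\]
(The display defining $D_r$ in \citet{jbv} has the ratio inverted. Their algorithm and their proof use the ratio given here.) Logistic regressions among the treated, with covariates $H_{r,n}$ and $1/\Gb_n$, update $\Qb_n$ to a $[0,1]$-valued fit $\Qb_n^*$ satisfying
\begin{equation}\label{scores}
P_nD(\cdot\mid\Qb_n^*,\Gb_n,Q_n)=\op(n^{-1/2}),\qquad
P_nD_r(\cdot\mid\Qb_n^*,\Gb_{r,n})=\op(n^{-1/2}).
\end{equation}
The TMLE is $\psi_n^*=P_n\Qb_n^*$.

\subsection{A balancing weight}

For any function $S$ of $W$, possibly vector-valued, define
\[
H_S=\frac{\E(A/\Gb_\infty-1\mid S)}{\E(A\mid S)} .
\]
The denominator is positive by positivity. When $\Gb_\infty$ is bounded away from zero, $AH_S$ is integrable, since $\E|AH_S|=\E|\E(A/\Gb_\infty-1\mid S)|$. As $H_S$ is a function of $S$,
\begin{equation}\label{balance}
\E\{A(1/\Gb_\infty-H_S)\mid S\}=\E(A/\Gb_\infty\mid S)-\E(A/\Gb_\infty-1\mid S)=1 .
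\end{equation}
Thus weighting the treated by $1/\Gb_\infty-H_S$ reproduces the population mean of every bounded function of $S$. This weight need not be positive, nor a function of $S$, nor close to $1/\Gb_0$.

The choice $S=\Qb_0$ gives $H_S=H_{r,0}$. For $S=(\Qb_n^*,\Qb_0)$ we write $H_S=H_{r,0n}$. This is the ratio $\Gb_{r,2,0n}/\Gb_{r,1,0n}$ in condition A4 of \citet{jbv}. For this choice, the error $\Qb_n^*-\Qb_0$ is among the functions balanced.

\subsection{Statistical inference}

The following is Theorem 1 of \citet{jbv}.

\begin{theorem}\label{thm}
Suppose that the fits satisfy \eqref{scores} and the regularity conditions listed in the appendix. Then
\[
\psi_n^*-\psi_0=\frac1n\sum_{i=1}^n\bigl\{D(O_i\mid\Qb_0,\Gb_\infty,Q_0)-D_r(O_i\mid\Qb_0,\Gb_{r,0})\bigr\}+\op(n^{-1/2}).
\]
Moreover, $n^{1/2}(\psi_n^*-\psi_0)$ tends in distribution to $N(0,\tau_0^2)$, where
\[
\tau_0^2=\var_{P_0}\{D(O\mid\Qb_0,\Gb_\infty,Q_0)-D_r(O\mid\Qb_0,\Gb_{r,0})\}.
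\]
\end{theorem}

The conditions are A1--A6 of \citet{jbv}, read as their proof uses them. This involves three conventions that their printed list does not make explicit.
\begin{enumerate}
\item[(a)] The rate $\op(n^{-1/4})$ applies to $L^2$ norms. It is printed for squared norms, but their proof takes a product of two norms to be $\op(n^{-1/2})$.
\item[(b)] $\Gb_n$ and $\Gb_\infty$ are bounded away from zero. They are the denominators of the remainders $R_{1,n}$ and $R_{2,n}$ in that proof, which are bounded from the rates alone.
\item[(c)] Conditions on the outcome regression concern the targeted fit $\Qb_n^*$. Their proof uses the symbols $\Qb_n$ and $\Qb_n^*$ interchangeably.
\end{enumerate}
Section~\ref{sec:ex} shows that if any one of these is abandoned, the conditions no longer imply the conclusion.

Equation \eqref{balance} also explains the influence function, in which the residual $A(Y-\Qb_0)$ carries the weight $1/\Gb_\infty-H_{r,0}$. If $\Gb_\infty=\Gb_0$, then $H_{r,0}=0$ and we recover the efficient influence function. If instead $\Gb_\infty$ is any function of $\Qb_0$, then so is the weight, and \eqref{balance} forces it to equal $1/\E(A\mid\Qb_0)$. In that case the influence function is the one found by \citet{bcv}.

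\section{Examples}\label{sec:ex}

These examples test what the listed conditions imply, so they use explicit nuisance estimates in place of lasso fits. Let $W$ be uniform on $(0,1)$ and let $A$ and $Y$ be Bernoulli$(1/2)$, all three independent. Then $\Qb_0=\Gb_0=\psi_0=1/2$. Take $\Gb_{r,n}=(1/2,0)$, so that $H_{r,n}=0$ and the second equation in \eqref{scores} is trivial.

\paragraph{Conventions (a) and (b).}
Let $\Gb_\infty=1/2$. Every $H_S$ is then zero, so A4--A6 hold. Let $(k_n,p_n)$ be either $(1,n^{-1/2})$ or $(n^{1/6},n^{-2/3})$. In both cases $k_np_n=n^{-1/2}$ and $1\le k_n\le p_n^{-1/4}$. With $I_n$ the indicator of $W\le p_n$, set
\[
\frac1{\Gb_n}=2(1+k_nI_n),\qquad \Qb_n=\frac12+\frac{I_n}4+b_n,\qquad
b_n=\frac{P_n\{A(1+k_nI_n)(Y-\frac12-\frac14I_n)\}}{P_n\{A(1+k_nI_n)\}} .
\]
The numerator of $b_n$ has mean $O(n^{-1/2})$ and variance $O(n^{-1})$, and the denominator is at least $P_nA$. Hence $b_n=\Op(n^{-1/2})$, and $\Qb_n$ takes values in $(0,1)$ with probability tending to one. By the choice of $b_n$, it solves \eqref{scores} exactly, so $\Qb_n^*=\Qb_n$.

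For each value of $(A,Y)$, the function $D(\cdot\mid\Qb_n,\Gb_n,Q_n)$ is a step function of $w$ with one jump, bounded by a fixed multiple of $w^{-1/4}$. Such functions form a VC class with a square-integrable envelope, which is therefore Donsker \citep[Theorem 19.14 and Lemma 19.15]{vdv}. The $L^2$ distance to $D(\cdot\mid\Qb_0,\Gb_\infty,Q_0)$ is $\Op(k_np_n^{1/2})=\op(1)$. So A1 holds, and the expansion \eqref{final} of the appendix applies, with
\[
B_n=-k_np_n(1/4+b_n)=-n^{-1/2}/4+\op(n^{-1/2}).
\]
The limit law of $n^{1/2}(\psi_n^*-\psi_0)$ thus has mean $-1/4$, although $\|\Gb_n-\Gb_\infty\|^2$ and $\|\Qb_n^*-\Qb_0\|^2$ are both $\Op(p_n)$. With the first choice of $(k_n,p_n)$, the squared norms are $\op(n^{-1/4})$ and $\Gb_n\ge1/4$, so only (a) is violated. With the second, the norms themselves are $\op(n^{-1/4})$, so only (b) is violated.

\paragraph{Convention (c).}
Let $H=3/2$ for $W\le1/2$ and $H=5/2$ otherwise, so that $\E H=2$ and $\E H^2=17/4$. Take $\Gb_n=\Gb_\infty=1/H$ and $\Qb_n=\expit(t_n)$ with $t_n=n^{-1/3}$. Since $\E(AH)=1$, we have $H_S=0$ for constant $S$. All the conditions therefore hold with $\Qb_n$ in place of $\Qb_n^*$.

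Targeting gives $\Qb_n^*=\expit\{t_n(1+s_nH)\}$, where $s_n$ is the zero of the decreasing function
\[
s\mapsto t_n^{-1}P_n\bigl(AH\,[Y-\expit\{t_n(1+sH)\}]\bigr).
\]
Because $\expit(x)=1/2+x/4+O(x^3)$ and $n^{1/2}t_n\to\infty$, this function converges in probability, at each $s$, to $-(2+17s/4)/8$. Hence $s_n\to-8/17$ and $(\psi_n^*-\psi_0)/t_n\to(1-16/17)/4=1/68$ in probability. The estimator is not $n^{1/2}$-consistent.

\section{Discussion}\label{sec:disc}

The first-order remainder in the two-stage argument comes from studying $1/\Gb_n$ apart from its correction $H_{r,n}$. Keeping them together shortens the proof and shows what it needs. Only the difference of the two equations in \eqref{scores} is used. A single logistic update with covariate $1/\Gb_n-H_{r,n}$ can therefore replace the iteration, provided the resulting fit meets the conditions. The four rate conditions serve only to make the bias $B_n$ of the appendix $\op(n^{-1/2})$. By \eqref{final}, given the other conditions, this is necessary as well as sufficient for the expansion in Theorem~\ref{thm}.

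As in the original theorem, the regularity conditions are hypotheses, and we have not verified them for HAL and OHAL. The most demanding is A4, which says that the balancing weight changes little when $\Qb_n^*$ is added to $\Qb_0$ as a conditioning variable. Primitive conditions for it would be useful.

\section*{Appendix}

\subsection*{Proof of Theorem 1}

The regularity conditions are as follows. For some $\delta>0$, we have $\Gb_\infty\ge\delta$ and, with probability tending to one, $\Gb_n\ge\delta$. In addition:
\begin{enumerate}
\item[A1.] With probability tending to one, $D(\cdot\mid\Qb_n^*,\Gb_n,Q_n)$ belongs to a fixed $P_0$-Donsker class. Its $L^2(P_0)$ distance from $D(\cdot\mid\Qb_0,\Gb_\infty,Q_0)$ is $\op(1)$.
\item[A2.] $\|\Gb_n-\Gb_\infty\|=\op(n^{-1/4})$.
\item[A3.] $\|\Qb_n^*-\Qb_0\|=\op(n^{-1/4})$.
\item[A4.] $\|H_{r,0n}-H_{r,0}\|=\op(n^{-1/4})$.
\item[A5.] $\|H_{r,n}-H_{r,0}\|=\op(n^{-1/4})$.
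\item[A6.] The statement in A1 also holds for $D_r(\cdot\mid\Qb_n^*,\Gb_{r,n})$, with limit $D_r(\cdot\mid\Qb_0,\Gb_{r,0})$.
\end{enumerate}
We use the equicontinuity lemma \citep[Lemma 19.24]{vdv}: if $f_n$ belongs to a fixed $P_0$-Donsker class with probability tending to one, and $\|f_n-f\|=\op(1)$ for some $f\in L^2(P_0)$, then $(P_n-P_0)(f_n-f)=\op(n^{-1/2})$. Members of a Donsker class are square integrable, and hence so are the limits in A1 and A6.

\begin{proof}
Define the weights $\omega_n=1/\Gb_n-H_{r,n}$ and $\omega_{0n}=1/\Gb_\infty-H_{r,0n}$. The function $D-D_r$, evaluated at the fits and at their limits, is
\begin{align*}
\phi_n&=A\omega_n(Y-\Qb_n^*)+\Qb_n^*-\psi_n^*,\\
\phi_0&=A(1/\Gb_\infty-H_{r,0})(Y-\Qb_0)+\Qb_0-\psi_0 .
\end{align*}
We work on the event $\phi_n\in L^2(P_0)$, whose probability tends to one. Since $\E(AY\mid A,W)=A\Qb_0$, we have $P_0\phi_0=0$ and
\begin{equation}\label{exact}
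\psi_n^*-\psi_0=-P_0\phi_n+B_n,\qquad B_n=P_0\{(1-A\omega_n)(\Qb_n^*-\Qb_0)\}.
\end{equation}
By \eqref{scores}, $P_n\phi_n=\op(n^{-1/2})$. By A1, A6 and the equicontinuity lemma, $(P_n-P_0)\phi_n=P_n\phi_0+\op(n^{-1/2})$. So \eqref{exact} becomes
\begin{equation}\label{final}
\psi_n^*-\psi_0=P_n\phi_0+B_n+\op(n^{-1/2}).
\end{equation}

The error $\Qb_n^*-\Qb_0$ is a bounded function of $S=(\Qb_n^*,\Qb_0)$, and $\E(A\omega_{0n}\mid S)=1$ by \eqref{balance}. We may therefore replace the $1$ in $B_n$ by $A\omega_{0n}$. The Cauchy--Schwarz inequality then gives
\[
|B_n|=\bigl|P_0\{A(\omega_{0n}-\omega_n)(\Qb_n^*-\Qb_0)\}\bigr|\le\|\omega_{0n}-\omega_n\|\,\|\Qb_n^*-\Qb_0\| .
\]
With probability tending to one, the first factor is at most
\[
\delta^{-2}\|\Gb_n-\Gb_\infty\|+\|H_{r,0n}-H_{r,0}\|+\|H_{r,n}-H_{r,0}\| .
\]
Both factors are thus $\op(n^{-1/4})$ by A2--A5, and $B_n=\op(n^{-1/2})$. Now \eqref{final} is the asserted expansion. The normal limit follows from the central limit theorem, since $\phi_0$ has mean zero and finite variance $\tau_0^2$.
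\end{proof}

\end{document}
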